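\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\Ptime}{\mathsf{P}}
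\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A Short Proof of the Depth Barrier\\ for Approximating Benign Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Does depth help ReLU networks to approximate functions that are ``benign'', that is, polynomially Lipschitz and computable in exponential time? Vardi, Reichman, Pitassi and Shamir showed that this question runs into open problems in circuit complexity: if some benign function is hard for polynomial-size networks of depth $k \geq 4$, then $\EXP \not\subseteq \TC^0_{k-2}$. We give a one-page proof of their theorem. The approximating network is a plain average of copies of one circuit, and its analysis consists of counting the copies that can err. No conversion between real numbers and binary digits takes place in the network, and no probability is used. The approximation is uniform, so the barrier extends to the $L_\infty$ norm and to all input distributions on the cube, with the same depth. We also give a direct proof of the size separation of the same authors, without its logarithmic loss.
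\end{abstract}

\section{Introduction}

The {\em expressive power} of a neural network is governed by its size and its depth. One hidden layer is enough to approximate every continuous function on $[0,1]^d$ \citep{cybenko}, but the number of neurons may have to grow exponentially with $d$. One would like to know what networks of size $\poly(d)$ can do, in particular when the target is not pathological. \citet{vrps} made this precise by calling a function {\em benign} if it is $\poly(d)$-Lipschitz and can be evaluated to accuracy $1/\poly(d)$ in exponential time. The goal of this paper is a simpler proof of their main theorem, a barrier to depth lower bounds for such functions.

\paragraph{Depth separation.}
Networks of depth $3$ can be exponentially smaller than networks of depth $2$ \citep{eldan,daniely}. Superpolynomial gaps in approximation are also known between constant and growing depth \citep{telgarsky}, and between any two adjacent depths \citep{safran}. In the last two results, however, the target has a superpolynomial Lipschitz constant once the domain is scaled to the unit cube. \citet{vs} showed that, under regularity assumptions, separating two constant depths $k' > k \geq 4$ would yield new lower bounds for threshold circuits. \citet{vrps} showed that for a benign function a lower bound at depth $k$ alone already yields $\EXP \not\subseteq \TC^0_{k-2}$, provided that the input distribution has polynomially bounded marginal densities.

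Their proof, the only one we are aware of, works with binary expansions. It builds a subnetwork that extracts the digits of the input, and uses the density assumption to bound the probability that extraction fails. It then simulates a circuit with several outputs, converts these back to a real number, and accounts for the rounding error and the failure event in $L_2$. A further reduction passes from several output bits to a language. We show:
\begin{itemize}
	\item Of these steps, only the rounding estimate and the replacement of a threshold gate by two ReLUs are needed. We ask $m$ yes/no questions, ``is $f(\bx) \geq s/m$?'' for $s=1,\ldots,m$, and output the fraction of positive answers. Each question reads $\bx$ in unary, on its own shifted grid. A coordinate of $\bx$ can then spoil only one question, and a spoiled question costs only $1/m$.

	\item The resulting network is accurate at every point. Hence the density assumption can be dropped, and the barrier applies even to lower bounds in $L_\infty$.
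\end{itemize}

\paragraph{Size separation.}
\citet{vrps} also found a benign function that has networks of size $\co(d)$, but needs size $\Omega(d/\log d)$ for approximation in $L_2$ and size $\Omega(d)$ in $L_\infty$. Their proofs use two models of communication complexity. As a complement to the main proof, and independently of it, we obtain $\Omega(d)$ in both norms from one elementary argument. We do not revisit the other results of their paper.

\paragraph{Connection to earlier techniques.}
The plan of discretizing the input and simulating a threshold circuit, and the two-ReLU ramp used for both tasks, are taken from \citet{vs} and \citet{vrps}. Shifted grids, of which only a few are bad for any given point, go back at least to \citet{kolmogorov}, and also underlie the shifting strategy of \citet{hm}. \citet{lu} obtain uniform ReLU approximations by taking medians of shifted approximators, which costs extra layers. Recovering a number by counting the levels below it is standard as well. Our contribution is to let one index serve as both the shift and the level. A single average, computed by the output neuron, then decodes the answer and absorbs the failures. In the size separation the key idea, splitting a rectangle at medians, comes from the work of \citet{gt} on linear decision trees.

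\section{Preliminaries}
\label{sec:preliminaries}

We follow the conventions of \citet{vrps}, and refer to their results by the numbering of the arXiv version.

\textbf{Notations.}
We write $[m]=\{1,\ldots,m\}$, $\be_s$ for the $s$-th unit vector in $\{0,1\}^m$, and $\one[\cdot]$ for an indicator. Logarithms are to base $2$. Lipschitz constants refer to the Euclidean norm $\norm{\cdot}$. For a function $h$ and a distribution $\mu$ on $[0,1]^d$, put $\norm{h}_\infty=\sup_{\bx}|h(\bx)|$ and $\norm{h}_{L_2(\mu)}^2=\mathbb{E}_{\bx \sim \mu}\, h(\bx)^2$. Functions, distributions and networks come in families indexed by $d$, and we suppress the index.

\textbf{Benign functions.}
\begin{definition}
	A function $f:[0,1]^d \to [0,1]$ is {\em benign} if:
	\begin{enumerate}
		\item It is $L$-Lipschitz for some $L=\poly(d)$.
		\item For every $c=\co(\log d)$, with $m=2^c$, some algorithm $\ca$ with running time exponential in $d$ maps each $\by \in \{0,\frac{1}{m},\ldots,\frac{m-1}{m}\}^d$ to a $c$-bit number $\ca(\by)$ satisfying $|\ca(\by)-f(\by)| \leq \frac{1}{m}$.
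	\end{enumerate}
	It is {\em polynomial-time benign} or {\em polynomial-space benign} if the algorithms obey the corresponding bound.
\end{definition}

\textbf{Neural networks.}
A network consists of hidden layers with activation $[z]_+=\max\{0,z\}$, followed by one output neuron with no activation. Its {\em depth} counts the layers and its {\em size} counts the neurons, the output included. A function $f$ {\em can be approximated by polynomial-size networks of depth $k$} with respect to $\mu$ if for each $\epsilon=1/\poly(d)$ some network $N$ of depth $k$ and size $\poly(d)$ has $\norm{f-N}_{L_2(\mu)} \leq \epsilon$. We will use the {\em ramp}
\[
	\rho(z)=[z]_+-[z-1]_+~,
\]
which clips $z$ to $[0,1]$. A hidden layer of ramps is a ReLU layer of twice the width, since the subtraction can be left to the next layer.

\textbf{Threshold circuits.}
A threshold circuit is a layered network with Boolean inputs in which every gate, including the output, has activation $\sign(z)=\one[z>0]$. As in \citet{vrps}, weights and biases are taken to be integers with polynomially many bits. This loses no generality, since a gate with $r$ Boolean inputs can be realized with integers of magnitude $2^{\co(r \log r)}$ \citep{muroga}. The class $\TC^0_k$ consists of the languages decided by threshold circuits of polynomial size and depth $k$.

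\section{The barrier to depth lower bounds}
\label{sec:depth}

The theorem that we reprove is the following.

\begin{theorem}[{\citealp[Theorem~3.1]{vrps}}]
\label{thm:barrier}
	Let $k \geq 4$ be a constant, and let $\mu$ be a distribution on $[0,1]^d$ whose one-dimensional marginals have densities bounded by $\poly(d)$. If some benign function cannot be approximated by polynomial-size networks of depth $k$ with respect to $\mu$, then $\EXP \not\subseteq \TC^0_{k-2}$.
\end{theorem}

Since $\norm{\cdot}_{L_2(\mu)} \leq \norm{\cdot}_\infty$, it follows at once from a statement in which $\mu$ does not appear.

\begin{theorem}
\label{thm:uniform}
	Let $k \geq 4$ be a constant, and suppose that $\EXP \subseteq \TC^0_{k-2}$. Then for every benign $f$ and every $\epsilon=1/\poly(d)$ there is a network $N$ of depth $k$ and size $\poly(d)$, with weights of $\poly(d)$ bits, such that $\norm{f-N}_\infty \leq \epsilon$.
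\end{theorem}
\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:depth})]
	Take a large $m=\poly(d)$. Given a grid point $\by$ in unary and a level $s \in [m]$, deciding whether $\ca(\by) \geq s/m$ is a problem in $\EXP$, so it has a circuit of depth $k-2$. Replace the gates by ramps and average $m$ copies, one for each $s$. Copy $s$ receives the numbers $\rho(m^2x_i-mj+s)$, which form a unary code of a grid point near $\bx$ whenever they are all Boolean. For each $i$ the arguments of these ramps differ by nonzero integers, so at most one of them lies in $(0,1)$. Thus all but $d$ copies receive Boolean inputs. Those copies report correctly whether $f(\bx) \geq s/m$, unless $s$ is within $L\sqrt{d}+1$ of $mf(\bx)$. The number of exceptions is bounded independently of $m$, so the average is close to $f(\bx)$.
\end{proof}

\begin{remark}[Barrier for arbitrary distributions and for $L_\infty$]
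	By Theorem~\ref{thm:uniform}, Theorem~\ref{thm:barrier} holds for every distribution on $[0,1]^d$, including discrete and singular ones. Even a superpolynomial $L_\infty$ lower bound at depth $4$, for a benign function and accuracy $1/\poly(d)$, would give $\EXP \not\subseteq \TC^0_2$. To our knowledge this separation is still open.
\end{remark}

\begin{remark}[Polynomial time and polynomial space]
	The assumption on $\EXP$ is applied to a language that is decided by one call to $\ca$ and polynomial additional time. So both theorems hold with $\Ptime$ in place of $\EXP$ for polynomial-time benign functions, and with $\PSPACE$ for polynomial-space benign functions. This recovers the variants noted by \citet{vrps}.
\end{remark}

\section{Size separation for benign functions}
\label{sec:size}

The next theorem contains Corollary~6.1 and Theorem~6.1 of \citet{vrps}. As there, the target is a continuous version of the inner product $\IP(\bu,\bv)=\sum_i u_iv_i \bmod 2$.

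\begin{theorem}
\label{thm:size}
	Let $\mu$ be uniform on $([0,\frac14] \cup [\frac34,1])^d$. There is a polynomial-time benign function $f$, computed exactly by a network of size $\co(d)$, such that every network $N$ with $\norm{f-N}_{L_2(\mu)} \leq \frac{1}{20}$ or $\norm{f-N}_\infty \leq \frac13$ has size $\Omega(d)$.
\end{theorem}
\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:size})]
	Cut the matrix of $\IP$ into quarters, again and again. Cutting at suitable medians fixes the sign of one more neuron on at least one quarter. If $N$ is small, then all its signs are fixed on most pieces while the pieces are still large. On such a piece $N$ stays on one side of $\frac12$, whereas $\IP$ takes both values often.
\end{proof}

\begin{remark}[The logarithmic factor]
	\citet{gt} proved a linear lower bound for randomized linear decision trees computing $\IP$. The improvement from $\Omega(d/\log d)$ to $\Omega(d)$ in $L_2$ can also be obtained by inserting their theorem into the argument of \citet{vrps}. What we add here is only a direct proof.
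\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:depth}}

\subsection{Proof of Theorem~\ref{thm:uniform}}
\label{app:depth}

Let $f$ be $L$-Lipschitz with $L=\poly(d)$, and put $K=L\sqrt{d}+1$. Let $m=2^{a\ceil{\log(2d)}}$, where the integer constant $a$ is so large that $m \geq (d+2K+2)/\epsilon$ for all $d$. Then $m=\poly(d)$. Let $\ca$ be the algorithm that evaluates $f$ to accuracy $1/m$.

\paragraph{The circuit.}
A matrix $U \in \{0,1\}^{d \times (m-1)}$ encodes the grid point $\by(U)$ whose $i$-th coordinate is $\frac1m \sum_j U_{ij}$. For $s \in [m]$ define
\[
	g(U,\be_s)=\one\left[\,s \leq m\,\ca(\by(U))\,\right],
\]
and let $g=0$ on strings of any other form. The input length $d(m-1)+m$ is at least $d$ and strictly increasing in $d$, so we can recover $d$ from it and run $\ca$. Thus $g \in \EXP$, and by assumption $g$ has a threshold circuit of depth $k-2$ with $S=\poly(d)$ gates. Let $T$ be this circuit with $\sign$ replaced by $\rho$. The weights and biases are integers, and $\rho=\sign$ on the integers. Hence $T=g$ on Boolean inputs, and $T$ takes values in $[0,1]$ on all real inputs.

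\paragraph{The network.}
Define
\[
	N(\bx)=\frac1m \sum_{s=1}^m T\big(U^s(\bx),\be_s\big)~,
	\qquad
	U^s(\bx)_{ij}=\rho\big(m^2x_i-mj+s\big)
	\quad (i \in [d],\ j \in [m-1])~.
\]
This is $k-1$ layers of ramps followed by a linear output, the constants $\be_s$ being absorbed in the biases. So $N$ is a ReLU network of depth $k$ and size $2m(d(m-1)+S)+1=\poly(d)$, and its weights have $\poly(d)$ bits.

\paragraph{The error.}
Fix $\bx \in [0,1]^d$ and write $U^s=U^s(\bx)$. Call $s \in [m]$ {\em bad} if $U^s$ is not Boolean or $|s-mf(\bx)| \leq K$. If $U^s_{ij} \notin \{0,1\}$ then $\floor{m^2x_i}=mj-s$, so $i$ determines $s$ modulo $m$. Hence at most $d$ of the matrices are not Boolean, and at most $d+2K+1$ indices are bad.

Suppose that $s$ is not bad, and let $\by=\by(U^s)$. As $1 \leq s \leq m$, we have $U^s_{ij}=1$ for $j \leq mx_i$ and $U^s_{ij}=0$ for $j \geq mx_i+1$. The $i$-th row sum therefore lies between $\min\{\floor{mx_i},m-1\}$ and $\ceil{mx_i}$, which gives $|y_i-x_i| \leq 1/m$. Consequently
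\[
	|m\,\ca(\by)-mf(\bx)| \;\leq\; 1+mL\norm{\by-\bx} \;\leq\; K \;<\; |s-mf(\bx)|~.
\]
So $m\,\ca(\by)$ and $mf(\bx)$ lie on the same side of $s$, and $T(U^s,\be_s)=g(U^s,\be_s)=\one[s \leq mf(\bx)]$.

For a bad $s$, the numbers $T(U^s,\be_s)$ and $\one[s \leq mf(\bx)]$ differ by at most $1$. Since $\sum_{s=1}^m \one[s \leq mf(\bx)]=\floor{mf(\bx)}$, summing over $s$ gives $|mN(\bx)-\floor{mf(\bx)}| \leq d+2K+1$. Therefore $|N(\bx)-f(\bx)| \leq (d+2K+2)/m \leq \epsilon$. \qed

\section{Proofs for Section~\ref{sec:size}}

\subsection{Proof of Theorem~\ref{thm:size}}
\label{app:size}

We may assume $d \geq 8$. Let $n=\floor{d/2}$ and
\[
	f(\bx)=\tau\Big(\sum_{i=1}^n \rho(4x_i+4x_{n+i}-5)\Big)~,
	\qquad
	\tau(z)=[z]_+ + 2\sum_{j=1}^{n-1}(-1)^j[z-j]_+~.
\]
On $[0,n]$, the function $\tau$ is the distance to the nearest even integer. So $f$ takes values in $[0,1]$, is $4\sqrt{d}$-Lipschitz, is computable in polynomial time, and is given by a network of size $3n+1$.

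\paragraph{Restriction to Boolean inputs.}
This step is the averaging argument of \citet[Proposition~6.1]{vrps}. A sample from $\mu$ has the form $\frac34 \bz+\bc$, with $\bz \in \{0,1\}^d$ and $\bc \in [0,\frac14]^d$ independent and uniform. At this point $f$ equals $\IP(\bu,\bv)$, where $\bu=(z_1,\ldots,z_n)$ and $\bv=(z_{n+1},\ldots,z_{2n})$. Let $N$ be as in the theorem, of size $S$. Fix $\bc$, and also $z_d$ if $d$ is odd, so that the mean squared error does not increase. We obtain a network $M(\bu,\bv)$ of size $S$ that approximates $\IP$ on $\{0,1\}^n \times \{0,1\}^n$ with mean squared error at most $\frac{1}{400}$, or with error at most $\frac13$ everywhere.

\paragraph{Cutting into squares.}
Let $h_1,\ldots,h_{S-1}$ be the inputs to the hidden activations of $M$, listed layer by layer, and let $h_S=M-\frac12$. A {\em square} is a set $A \times B$ with $A,B \subseteq \{0,1\}^n$ and $|A|=|B|$. Its {\em progress} is the largest $p \in \{0,\ldots,S\}$ such that $\sign(h_1),\ldots,\sign(h_p)$ are constant on it. It is {\em finished} if $p=S$.

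On an unfinished square, each of the first $p$ activations acts either as zero or as the identity. Hence $h_{p+1}$ is affine there, and has the form $\alpha(\bu)+\beta(\bv)$. Split $A$ into a lower and an upper half of equal sizes by the value of $\alpha$, breaking ties arbitrarily, and let $\alpha_0$ be a median. Do the same for $B$ and $\beta$, with median $\beta_0$. If $\alpha_0+\beta_0>0$, then $h_{p+1}>0$ on the product of the upper halves. Otherwise $h_{p+1} \leq 0$ on the product of the lower halves. So one quarter has progress at least $p+1$, and the others have progress at least $p$.

Starting from $\{0,1\}^n \times \{0,1\}^n$, cut every square into four in this way for $t=\floor{n/2}-1$ rounds, halving the sides of finished squares arbitrarily. Let $q$ be the fraction of unfinished squares at the end. In each round at least a fraction $q$ of the squares were unfinished, so the average progress grew by at least $q/4$. Hence $S \geq qt/4$.

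\paragraph{Few squares are finished.}
The final squares have side $r=2^{n-t} \geq 2 \cdot 2^{n/2}$. The matrix $\big((-1)^{\IP(\bu,\bv)}\big)$ has orthogonal rows, and so has spectral norm $2^{n/2}$. Its sum over a final square is therefore at most $2^{n/2}r \leq r^2/2$ in absolute value (this is Lindsey's lemma). Thus $\IP$ takes each value on at least a quarter of every final square. On a finished one $\sign(M-\frac12)$ is constant, so $|M-\IP| \geq \frac12$ on at least a quarter of it. In the $L_\infty$ case this forces $q=1$. In the $L_2$ case it gives $(1-q)/16 \leq 1/400$, that is, $q \geq 24/25$. In both cases $S \geq \frac{6}{25}(\floor{d/4}-1)=\Omega(d)$. \qed

\end{document}
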